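\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\CA}{\textsc{Clustering Aggregation}}
\newcommand{\mirk}{\mathsf{mirk}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\bin}{\mathsf{bin}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clustering Aggregation for Binary Clusterings Has a Cubic Exponent}
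\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering aggregation asks for a clustering of $n$ elements with minimum total Mirkin distance to $m$ given clusterings. We determine how its complexity depends on $m$ when each input has a bounded number of clusters. For binary inputs, the problem can be solved in $2^{O(m^3)}\cdot n^{O(1)}$ time. Our main result is that the cube is necessary: a $2^{O(m^{3-\varepsilon})}\cdot n^{O(1)}$-time algorithm would refute the Satisfiability Hypothesis. If the output may have at most $k\le m^{O(1)}$ clusters, then the optimal exponent, in the same sense, is $\min\{k,m\}\cdot m^2$. With three clusters per input it is $km^2$, and without a bound on $k$ the problem then requires time doubly exponential in~$m$.
\end{abstract}

\section{Introduction}
A data set can usually be clustered in many ways, depending on the attributes and on the algorithm that one uses. Clustering aggregation, also called consensus clustering, combines several such clusterings into one~\cite{SG02,GMT07}. In the standard formulation, the distance between two clusterings is their \emph{Mirkin distance}~\cite{Mir96}, the number of pairs of elements that exactly one of them keeps together. The task is to minimize the sum of the distances to the $m$ inputs. One attraction of this formulation is that the number of output clusters need not be specified, since the objective chooses it.

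The problem is NP-hard already for three inputs~\cite{BDDJ08}. However, if each input has at most $d$ clusters, then there are at most $d^m$ kinds of elements, and for fixed $d$ the problem is fixed-parameter tractable with respect to $m$. Chen, Hermelin, and Sorge~\cite{CHS} studied the case in which both the inputs and the output are binary. They gave an $O(2^{2^m}\cdot mn)$-time algorithm, pointed out the lack of a matching lower bound, and asked whether the exponent can be made polynomial in~$m$. We address the general question behind theirs: what is the cost, as a function of $m$, of aggregating $m$ clusterings with few clusters each?

\paragraph{Our contributions}
Table~\ref{tab} gives the answer. The main result is its first row. Aggregating $m$ binary clusterings is as hard as satisfying a 3-CNF formula with $\Theta(m^3)$ clauses, and $2^{O(m^3)}\cdot n^{O(1)}$ time suffices. Each output clustering with $k$ clusters can be made to carry $\Theta(km^2)$ bits of a hard problem. For binary inputs this growth stops at $k=\Theta(m)$. For ternary inputs it continues, up to a logarithmic factor. The question of Chen, Hermelin, and Sorge is the case $d=k=2$, at the easy end of this range.

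\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Clusters per input & Output clusters & Running time & Excluded running time\\
\midrule
$2$ & unrestricted & $2^{O(m^3)}$ & $2^{O(m^{3-\varepsilon})}$\\
$2$ & $O(m^\rho)$, $0\le\rho\le1$ & $2^{O(m^{2+\rho})}$ & $2^{O(m^{2+\rho-\varepsilon})}$\\
fixed $d\ge3$ & $O(m^\rho)$, $\rho\ge0$ & $2^{O(m^{2+\rho})}$ & $2^{O(m^{2+\rho-\varepsilon})}$\\
fixed $d\ge3$ & unrestricted & $2^{2^{O(m)}}$ & $2^{2^{o(m)}}$\\
\bottomrule
\end{tabular}
\caption{Our results, omitting factors $n^{O(1)}$. The last column assumes the Satisfiability Hypothesis and holds for every fixed rational $\rho$ and every $\varepsilon>0$.}\label{tab}
\end{table}

The first two lower bounds come from one unconditional reduction (Theorem~\ref{thm:binary}). For every $k\ge2$, it turns the search for a $q$-clique in an $N$-vertex graph into the aggregation of $O(k+q/k+\log N)$ binary clusterings into $k$ or more clusters. In particular, finding a clique of size $\log^2N$ reduces in polynomial time to aggregating $O(\log N)$ binary clusterings. Our algorithm solves the resulting instance in $N^{O(\log^2N)}$ time, so the reduction loses only a constant factor in the exponent.

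\paragraph{Related work}
NP-hardness for binary inputs was shown by D\"ornfelder et al.~\cite{DGKW14} with a Turing reduction and by Chen, Hermelin, and Sorge~\cite{CHS} with a many-one reduction. Both use a gadget that amounts to a Hadamard matrix, as we do. The running-time lower bound in~\cite{CHS} concerns $n$, and its instances have more input clusterings than elements.

For binary inputs, the task is to partition vectors in $\{\pm1\}^m$ so as to maximize the sum of the squared lengths of the cluster sums. This is a convex vector partition problem in the sense of Onn and Schulman~\cite{OS01}. It is also a case of correlation clustering with a positive semidefinite matrix of rank at most $m$. For that problem, Veldt, Wirth, and Gleich~\cite{VWG17} showed that $m+1$ clusters suffice and obtained an $n^{O(m^2)}$-time algorithm. Our upper bounds are adaptations of these methods; the novelty of this paper lies in the lower bounds. These also show that the quadratic exponent in~\cite{VWG17} is essentially optimal.

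The closest lower bounds concern vectors with arbitrary numerical entries. Maximizing the Euclidean norm over a zonotope, which corresponds to two clusters, is W[1]-hard with respect to the dimension~\cite{DJ26,Das26}. Das et al.~\cite{Das26} use a convex function that incurs a quadratic loss away from a prescribed finite set, and Proposition~\ref{prop:parabola}(1) below is a form of the same idea. Bai, Fomin, and Xu~\cite{BFX26} reduce \textsc{Clique} to Euclidean $k$-means so that the clique size is proportional to the product of $k$ and the dimension. These results do not transfer to our setting, where all entries are $\pm1$ and the problem is fixed-parameter tractable in the dimension. The main difficulty here is to store and test numbers of magnitude $2^{\Theta(m)}$ using only sign vectors of length $m$.

\paragraph{Remarks}
Subexponential algorithms for \textsc{3SAT} were announced in October 2026 (see~\cite{KPSXZ26}), so we do not use the Exponential Time Hypothesis. We rely on the weaker Satisfiability Hypothesis of Stearns and Hunt~\cite{SH90}, with which the announced running times are consistent; see also~\cite{MIT26}.

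\section{Preliminaries}\label{sec:prelim}
We write $[t]=\{1,\dots,t\}$ and $[t]_0=\{0,\dots,t-1\}$. Concatenation is denoted by $\circ$, Hamming distance by $\hd$, and the Euclidean norm by $\|\cdot\|$. For $s\in\R$ and finite nonempty $A\subseteq\R$, let $s_+=\max\{s,0\}$ and $\dist(s,A)=\min_{\alpha\in A}|s-\alpha|$. All vectors $z_0,\dots,z_{k-1}$ satisfy
\begin{equation}\label{eq:var}
\sum_{c>c'}\|z_c-z_{c'}\|^2=k\sum_c\|z_c\|^2-\Bigl\|\sum_cz_c\Bigr\|^2 .
\end{equation}
For each power of two $L$, Sylvester's Hadamard matrix of order $L$ has $L$ pairwise orthogonal rows in $\{\pm1\}^L$, and its first column is constant.

A \emph{$k$-clustering} is a partition into at most $k$ clusters. We call $2$-clusterings \emph{binary} and $3$-clusterings \emph{ternary}, and we write $\mirk$ for the Mirkin distance. For fixed $d\ge2$ we study the following problem.
\begin{center}
\begin{minipage}{0.95\linewidth}
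$d$-\CA\\
\textbf{Input:} $d$-clusterings $\cD_1,\dots,\cD_m$ of an $n$-element set, and integers $k\ge1$ and $\kappa$.\\
\textbf{Question:} Does some $k$-clustering $\cP$ satisfy $\sum_{i\in[m]}\mirk(\cP,\cD_i)\le\kappa$?
\end{minipage}
\end{center}
An instance is \emph{unrestricted} if $k\ge n$.

Name the clusters of each input by the symbols of an alphabet $\Sigma$ of size $d$. The \emph{type} of an element is the string in $\Sigma^m$ that lists its clusters. We regard the input as a multiset of $n$ such strings. The \emph{affinity} of two elements is $\aff(a,a')=m-2\hd(a,a')$, and $\aff(a,P)=\sum_{a'\in P}\aff(a,a')$. The \emph{score} of a clustering is $\Phi(\cP)=\sum_{P\in\cP}\sum_{a\in P}\aff(a,P)$. A pair of elements costs $m-\hd(a,a')$ if it is separated, and $\aff(a,a')$ less than that otherwise. Hence
\begin{equation}\label{eq:score}
\sum_{i\in[m]}\mirk(\cP,\cD_i)=\sum_{\{a,a'\}}\bigl(m-\hd(a,a')\bigr)+\frac{nm}{2}-\frac{\Phi(\cP)}{2},
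\end{equation}
and the optimal clusterings are those of maximum score. For $\Sigma=\{\pm1\}$ we have $\aff(a,a')=\ip{a}{a'}$ and $\Phi(\cP)=\sum_{P\in\cP}\|\sum_{a\in P}a\|^2$.

We use a standard exchange argument. For $d=k=2$, its last assertion is Lemma~1 of~\cite{CHS}.

\begin{lemma}\label{lem:move}
Let $P_1,\dots,P_k$ be the possibly empty clusters of an optimal $k$-clustering. If $a\in P_i$ and $j\ne i$, then $\aff(a,P_i)\ge\aff(a,P_j)+m$. In particular, elements of equal type lie in the same cluster.
\end{lemma}
\begin{proof}
Moving $a$ to $P_j$ changes the score by $2(\aff(a,P_j)-\aff(a,P_i)+m)$, which cannot be positive. Thus $i$ is the unique maximizer of $j\mapsto\aff(a,P_j)$, and this function depends only on the type of~$a$.
\end{proof}

The \emph{Satisfiability Hypothesis} (SH) states that there is no $\varepsilon>0$ for which \textsc{3SAT} with $C$ clauses can be decided in $2^{O(C^{1-\varepsilon})}$ time. It is usually phrased in terms of the length of a CNF formula, which is equivalent.

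\section{Hardness for Binary Clusterings}\label{sec:binary}
We store the vertices of a clique as numbers in the cluster sums, with up to $\Theta(m)$ numbers of $\Theta(m)$ bits per cluster. To test these numbers, we use elements that prefer one cluster to another once a certain linear form exceeds a threshold. The thresholds are exponentially large, so an element has to carry its threshold in binary. The obstacle is that these digits also enter the cluster sums, where they could outweigh the stored numbers. We overcome it in two steps. We write each threshold as the difference of two almost uniformly distributed numbers, so that the digits act as almost centered noise. We then spread each stored number along a Hadamard row, which makes the noise small in comparison.

We begin with two gadgets. The first expresses \textsc{Clique} by linear tests. Let $k,K\ge2$. A \emph{test} is a tuple $g=(c,c',i,j,\lambda)$ with $c>c'$ in $[k]_0$, with $i,j\in[K]_0$, and with $\lambda\in\{\pm1\}$. Its value on two real matrices $x,y$, indexed by $[k]_0\times[K]_0$, is
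\[
s_g(x,y)=(x_{c,i}-x_{c',i})+\lambda\,(y_{c,j}-y_{c',j}).
\]
Adding a constant to a column of $x$ or $y$ changes no test value.

\begin{proposition}\label{prop:tests}
Let $G$ be an $N$-vertex graph that contains a $4$-clique, and let $T=(kN)^6$. In $(kKN)^{O(1)}$ time one can compute a nonempty set $A_g$ of integers in $[-T,T]$ for each test $g$ such that the following holds.
\begin{enumerate}[(1)]
\item If $G$ has a clique of size $(k-1)(K-1)$, then there are $x,y$ with $s_g(x,y)\in A_g$ for all $g$.
\item Otherwise, for all real $x,y$ there is a test $g$ with $\dist(s_g(x,y),A_g)\ge1/9$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use a standard Sidon set. Let $J=(kN)^3$ and $f(\tau)=\tau+kN\tau^2$ for $\tau\in[kN]_0$. The function $f$ is increasing and takes values in $[J]_0$. For $\tau>\tau'$, dividing $f(\tau)-f(\tau')$ by $kN$ gives remainder $\tau-\tau'$ and quotient $\tau^2-\tau'^2$. So this difference determines $\tau$ and $\tau'$.

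Let $V(G)=[N]$, and call the pairs in $[k-1]\times[K-1]$ \emph{cells}. A \emph{labeling} gives each cell $(c,i)$ a left label $v_{c,i}\in[N]$ and a right label $v'_{c,i}\in[N]$. Its \emph{encoding} is the pair $x,y$ that is zero in row~$0$ and in column~$0$ and has
\[
x_{c,i}=f\bigl((c-1)N+v_{c,i}\bigr),\qquad y_{c,i}=J\cdot f\bigl((c-1)N+v'_{c,i}\bigr)
\]
on the cells. A test $g=(c,c',i,j,\lambda)$ \emph{reads} the left labels at $(c,i),(c',i)$ and the right labels at $(c,j),(c',j)$, as far as these pairs are cells. On an encoding, the first difference in $s_g$ lies in $[J]_0$ and the second in $J\cdot[J]_0$. Hence $|s_g|<T$, and $s_g$ determines both differences and thus all labels that $g$ reads.

A left and a right label are \emph{compatible} if they belong to the same cell and are equal, or belong to different cells and are adjacent in $G$. Let $A_g$ consist of the values of $s_g$ on the encodings of those labelings in which every left label read by $g$ is compatible with every right label read by $g$. We can compute $A_g$ by trying at most $N^4$ choices. It is nonempty because $G$ contains a $4$-clique.

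For (1), put the vertices of the clique into the cells, each as both labels of its cell.

For (2), suppose that $\dist(s_g(x,y),A_g)<1/9$ for all $g$. After shifting the columns, row $0$ of both matrices is zero. The tests $(c,0,0,0,\pm1)$ have $A_g=\{0\}$, so $|x_{c,0}|,|y_{c,0}|<1/9$. The tests $(c,0,i,0,1)$ and $(c,0,0,j,1)$ now show that there is a labeling whose encoding $x^*,y^*$ differs from $x,y$ by less than $2/9$ in each entry. For every $g$, the integer $s_g(x^*,y^*)$ has distance less than $8/9+1/9$ from $A_g$, so it lies in $A_g$. Since this value determines the labels that $g$ reads, they are compatible. Every left label is read together with every right label by some test; if they lie in the same row $c$, use rows $c$ and $0$. Therefore each cell has two equal labels, and the labels of different cells are adjacent. They form a clique of size $(k-1)(K-1)$.
\end{proof}

The second gadget is a sum of absolute values that touches a parabola exactly on a given set. We need it to withstand noise. Let $A\subseteq\R$ be finite and nonempty, with minimum $\alpha_-$ and maximum~$\alpha_+$. A \emph{gap} of $A$ is an open interval $I$ between consecutive members of $A$. We denote its length by $|I|$ and its midpoint by $t_I$. For a family $\eta=(\eta_I)$ of real random variables, one for each gap, let
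\[
\psi_A(s,\eta)=(\alpha_-+\alpha_+)s-\frac{\alpha_-^2+\alpha_+^2}{2}+\sum_I|I|\cdot\E\,|s-t_I+\eta_I| .
\]

\begin{proposition}\label{prop:parabola}
Let $s\in\R$ and $\delta=\dist(s,A)$.
\begin{enumerate}[(1)]
\item $\psi_A(s,0)=s^2-\delta^2$.
\item If $\E\,\eta_I^4\le\sigma^4$ for all $I$, then $\psi_A(s,\eta)\le s^2-\delta^2/2+24\sigma^2+\sum_I|I|\cdot|\E\,\eta_I|$.
\end{enumerate}
\end{proposition}
The point of (2) is that the term $24\sigma^2$ depends neither on the number of gaps nor on their lengths.
\begin{proof}
(1) Let $Q(\alpha)=2\alpha s-\alpha^2$, and let $\alpha^*\in A$ be nearest to $s$. A gap $I=(\alpha,\alpha')$ satisfies $|I|(s-t_I)=(Q(\alpha')-Q(\alpha))/2$. We have $t_I\le s$ for the gaps below $\alpha^*$ and $t_I\ge s$ for those above it. So the sum over the gaps telescopes to $Q(\alpha^*)-(Q(\alpha_-)+Q(\alpha_+))/2$. The other terms of $\psi_A$ add up to $(Q(\alpha_-)+Q(\alpha_+))/2$. What remains is $Q(\alpha^*)=s^2-\delta^2$.

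(2) We may assume $\sigma>0$. Let $\delta_I=|s-t_I|$. For $z\ge0$ and real $\eta$ we have $|z+\eta|\le z+\eta+2(|\eta|-z)_+$, and a symmetric bound holds for $z\le0$. Thus
\[
\psi_A(s,\eta)\le\psi_A(s,0)+\sum_I|I|\cdot|\E\,\eta_I|+\sum_I2|I|\cdot\E\,(|\eta_I|-\delta_I)_+ .
\]
It suffices to bound the last sum by $\delta^2/2+24\sigma^2$.

At most one gap $I$ contains $s$. Its length is $2(\delta+\delta_I)$, which is at most $2(\delta+|\eta_I|)$ whenever $|\eta_I|>\delta_I$. Therefore
\[
2|I|(|\eta_I|-\delta_I)_+\le4(\delta+|\eta_I|)\,|\eta_I|\le\delta^2/2+12\eta_I^2 .
\]
As $\E\,\eta_I^2\le\sigma^2$, this gap contributes at most $\delta^2/2+12\sigma^2$.

Every other gap has $\delta_I\ge|I|/2$, so each $z\in I$ satisfies $|z-s|\le2\delta_I$. Let $\varphi(z)=\min\{\sigma,\sigma^4/z^3\}$ for $z>0$. Since $(|\eta|-z)_+\le\min\{|\eta|,\eta^4/z^3\}$, we have $\E\,(|\eta_I|-\delta_I)_+\le\varphi(\delta_I)$. The function $\varphi$ is nonincreasing and the gaps are disjoint. Hence these gaps contribute at most
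\[
2\int_{\R}\varphi\bigl(|z-s|/2\bigr)\,dz=8\int_0^\infty\varphi(z)\,dz=12\sigma^2 .\qedhere
\]
\end{proof}

We combine the gadgets in an intermediate problem. An \emph{offset instance} of dimension $D$ consists of a multiset $\cA$ of \emph{items} from $\{\pm1\}^D$ and of \emph{offsets} $o_0,\dots,o_{k-1}\in(2\mathbb Z)^D$. Put $o_c=0$ for $c\ge k$. An \emph{assignment} is a map $\pi\colon\cA\to\{0,1,2,\dots\}$, and its value is
\[
\val(\pi)=\sum_{c\ge0}\|z_c\|^2,\qquad\text{where }z_c=o_c+\sum_{\pi(a)=c}a .
\]
Let $\OPT$ be the maximum value. The instance is \emph{closed} if every optimal assignment maps into $[k]_0$. A \emph{$(w,\ell)$-selector} is a sequence of $w$-element sets $F_0,\dots,F_{k-1}\subseteq[\ell]$, with $w\ge1$, none of which is contained in the union of two others.

\begin{lemma}\label{lem:main}
Let $G,N,k,K$ be as in Proposition~\ref{prop:tests}, and let a $(w,\ell)$-selector be given. There is a number $D_0$ with $\log_2N\le D_0=O(wK+\ell+\log(kN))$ such that the following holds for every $D\ge D_0$. In $2^{O(D)}$ time one can compute a number $V$ and a closed offset instance of dimension $D$, with $2^{O(D)}$ items and offsets of norm $2^{O(D)}$, such that $\OPT\ge V$ if and only if $G$ has a clique of size $(k-1)(K-1)$.
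\end{lemma}
\begin{proof}
Take $T$ and the sets $A_g$ from Proposition~\ref{prop:tests}, and let $\Gamma=k(k-1)K^2$ be the number of tests. Let $L$ be the least power of two with $L\ge300wK$, and put
\[
\Lambda=2kKL,\qquad M=2000\,\Gamma Tk .
\]
Let $b$ be the least positive integer for which $\mu=4MT\sqrt{2b}\cdot2^{-b}$ satisfies $\Gamma T^2\mu^2\le10^{-3}$. Then $2^b\ge4MT$ and $b=O(\log(kKN))$. Set $D_0=2L+2b+2\ell$. The $D$ coordinates consist, in this order, of $2L$ \emph{signal}, $2b$ \emph{digit}, $2\ell$ \emph{selector}, and $D-D_0$ \emph{padding} coordinates.

Fix pairwise orthogonal $h_0,\dots,h_{K-1}\in\{\pm1\}^L$. For $X\in[2^b]_0$, let $\bin(X)\in\{\pm1\}^b$ list the binary digits of $X$, least significant first, with $-1$ in place of $0$. With $r=(1,2,\dots,2^{b-1})$ we have $\ip{\bin(X)}{r}=2X-2^b+1$.

\begin{description}
\item[Items.] Let $\Omega$ be the uniform probability space whose outcomes consist of an integer $X$ with $MT\le X<2^b-MT$, signs $\zeta_0,\dots,\zeta_\ell\in\{\pm1\}$, and a string $\pad\in\{\pm1\}^{D-D_0}$. Put $Z=M|\Omega|$.

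Consider a test $g=(c,c',i,j,\lambda)$ and a gap $I$ of $A_g$. Let $h_g=h_i\circ(\lambda h_j)$ and $e=\lfloor Mt_I/(c-c')\rfloor$, so that $|e|\le MT$. Let $\sel$ consist of $\ell$ pairs, where pair $p$ is $(1,1)$ if $p\in F_c\cup F_{c'}$ and $(\zeta_p,-\zeta_p)$ otherwise. For every outcome in $\Omega$, add $M|I|$ copies of
\[
a=\bigl(\zeta_0\cdot(h_g\circ\bin(X)\circ\bin(X+e))\bigr)\circ\sel\circ\pad
\]
to $\cA$. Thus $(g,I)$ contributes $Z|I|$ items. We call $c$ and $c'$ their \emph{rows}. The construction is deterministic; probabilities only describe multiplicities.

\item[Offsets.] For such an item $a$, let $\hat a\in(\R^D)^k$ have $a$ in component $c$, $-a$ in component $c'$, and zero elsewhere. Define $\hat h_g$ in the same way from $h_g\circ0^{D-2L}$. Let $f_c\in\{0,1\}^{2\ell}$ have ones exactly in the pairs indexed by $F_c$. Put $\theta=Z\Lambda$ and define $\beta,\omega\in(\R^D)^k$ and the offsets by
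\begin{align*}
\beta_c&=0^{2L}\circ\Bigl(\frac{\theta c}{2M}\bigl(r\circ(-r)\bigr)\Bigr)\circ(\Xi f_c)\circ0^{D-D_0},\\
\omega&=\frac Z2\sum_g(\min A_g+\max A_g)\,\hat h_g,\\
o_c&=\beta_c+\omega_c-\frac12\sum_{a\in\cA\text{ with row }c}a .
\end{align*}
Here $\Xi=2D(U+|\cA|)$, where $U$ is the largest absolute entry that the offsets have for $\Xi=0$.
\end{description}
The offsets are even because $4$ divides $M$ and $2$ divides $|\Omega|$. Finally, let
\[
\gamma=\sum_g\frac{(\min A_g)^2+(\max A_g)^2}{2},\qquad V=\|\beta\|^2+\theta Z\,(\gamma-10^{-3}).
\]
The numbers $k,K,N,\Gamma,T,M,|\Omega|$ are at most $2^D$, which gives the bounds on size and running time. We prove correctness through three claims.

\begin{claim}\label{cl:rows}
Every optimal assignment sends each item to one of its rows. In particular, the instance is closed.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
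Let $a$ have rows $c,c'$ and be sent to $c''\notin\{c,c'\}$. Put $F_{c''}=\emptyset$ and $f_{c''}=0$ if $c''\ge k$. We have $\ip{\sel}{f_c}=2w$ and $\ip{\sel}{f_{c''}}=2|F_{c''}\cap(F_c\cup F_{c'})|\le2w-2$. Apart from the terms containing $\Xi$, all entries of $z_c$ and $z_{c''}$ have absolute value at most $U+|\cA|$. So $\ip{a}{z_c-z_{c''}}\ge2\Xi-2D(U+|\cA|)\ge0$. Moving $a$ to $c$ increases the value by $2\ip{a}{z_c-z_{c''}}+2D>0$.
\end{proof}

Next we turn the choice of an assignment into a continuous problem. Write $u\in(\R^D)^k$ as $u_c=u'_c\circ u''_c\circ\xi_c$ with $u'_c,u''_c\in\R^L$. Let $x_{c,i}=\ip{h_i}{u'_c}$ and $y_{c,i}=\ip{h_i}{u''_c}$, and abbreviate $s_g=s_g(x,y)=\ip{\hat h_g}{u}$. For the random item $a$ of $(g,I)$, write $\zeta_0a=h_g\circ\nu$, that is,
\[
\nu=\bin(X)\circ\bin(X+e)\circ(\zeta_0\,\sel)\circ(\zeta_0\,\pad).
\]
Define the noise $\eta_{g,I}=\ip{\nu}{\xi_c-\xi_{c'}}$, let $\eta_g=(\eta_{g,I})_I$, and put
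\[
\Psi(u)=\sum_g\psi_{A_g}(s_g,\eta_g)-\Lambda\|u\|^2 .
\]

\begin{claim}\label{cl:dual}
$\OPT=\|\beta\|^2+\theta Z(\gamma+\Psi^*)$ for a number $\Psi^*$ with $|\Psi^*-\sup_u\Psi(u)|\le10^{-3}$.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
By Claim~\ref{cl:rows}, it suffices to consider assignments described by signs $\chi_a$, where $\chi_a=1$ sends $a$ to its larger row and $\chi_a=-1$ to its smaller row. Then $(z_0,\dots,z_{k-1})=\beta+v$ with $v=\omega+\frac12\sum_a\chi_a\hat a$. We have $\|v\|^2=\max_u(2\theta\ip{u}{v}-\theta^2\|u\|^2)$ and $\ip{\beta}{\omega}=0$. Exchanging the maxima over $\chi$ and $u$ gives
\begin{equation}\label{eq:dual}
\OPT=\|\beta\|^2+\max_u\Bigl(2\theta\ip{u}{\omega}+\sum_{a\in\cA}|\ip{\hat a}{\beta+\theta u}|-\theta^2\|u\|^2\Bigr).
\end{equation}
Let $a$ be an item of $(g,I)$, and let $t'_{g,I}=e(c-c')/M$. The selector coordinates contribute nothing to $\ip{\hat a}{\beta}$, because $\ip{\sel}{f_c}=\ip{\sel}{f_{c'}}$. The digit coordinates contribute $\zeta_0\cdot\frac{\theta(c-c')}{2M}\cdot(-2e)=-\zeta_0\theta t'_{g,I}$. Therefore $|\ip{\hat a}{\beta+\theta u}|=\theta\,|s_g-t'_{g,I}+\eta_{g,I}|$. The expression maximized in \eqref{eq:dual} thus equals $\theta Z$ times
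\[
\sum_g\Bigl((\min A_g+\max A_g)s_g+\sum_I|I|\cdot\E\,|s_g-t'_{g,I}+\eta_{g,I}|\Bigr)-\Lambda\|u\|^2 .
\]
Replacing each $t'_{g,I}$ by $t_I$ turns this into $\gamma+\Psi(u)$. Since $|t'_{g,I}-t_I|\le k/M$ and the gaps of $A_g$ have total length at most $2T$, the change is at most $2\Gamma Tk/M=10^{-3}$.
\end{proof}

\begin{claim}\label{cl:noise}
For each $(g,I)$ and each $\xi\in\R^{D-2L}$ we have $|\E\ip{\nu}{\xi}|\le\mu\|\xi\|$ and $\E\ip{\nu}{\xi}^4\le(12w\|\xi\|^2)^2$.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Each of $\bin(X)$ and $\bin(X+e)$ is uniform on a subset of $\{\pm1\}^b$ that misses $2MT\le2^{b-1}$ strings. So each digit coordinate has mean at most $4MT\cdot2^{-b}$ in absolute value. The other coordinates of $\nu$ have mean zero. Hence $\|\E\,\nu\|\le\mu$, which proves the first bound.

Split $\xi$ into $\xi^1\circ\xi^2\circ\xi^3$ with $\xi^1,\xi^2\in\R^b$, and split $\ip{\nu}{\xi}=Y_1+Y_2+Y_3$ accordingly. Recall that a sum of independent uniform signs with coefficient vector $v$ has fourth moment at most $3\|v\|^4$. Conditioning on an event of probability at least $1/2$ at most doubles this moment. Thus $\E\,Y_1^4\le6\|\xi^1\|^4$ and $\E\,Y_2^4\le6\|\xi^2\|^4$. The signs $\zeta_0$, $\zeta_0\zeta_p$ ($p\in[\ell]$), and the entries of $\zeta_0\,\pad$ are independent and uniform. Each remaining coordinate of $\nu$ is one of these signs or its negative, and each sign occupies at most $4w$ coordinates. So $Y_3$ has a coefficient vector of squared norm at most $4w\|\xi^3\|^2$, and $\E\,Y_3^4\le48w^2\|\xi^3\|^4$. The inequalities of Minkowski and Cauchy--Schwarz now give
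\[
\bigl(\E\ip{\nu}{\xi}^4\bigr)^{1/2}\le\bigl(2\sqrt6+\sqrt{48}\,w\bigr)\|\xi\|^2\le12w\|\xi\|^2 .\qedhere
\]
\end{proof}

We can now prove the equivalence. Let $x_c$ and $y_c$ denote the rows of $x$ and $y$. When we sum $s_g^2$ over both values of $\lambda$, the mixed terms cancel. With \eqref{eq:var} and the orthogonality of the $h_i$ we obtain
\begin{equation}\label{eq:frame}
\begin{split}
\sum_gs_g^2&=2K\sum_{c>c'}\bigl(\|x_c-x_{c'}\|^2+\|y_c-y_{c'}\|^2\bigr)\\
&\le2kK\sum_c\bigl(\|x_c\|^2+\|y_c\|^2\bigr)\le\Lambda\sum_c\bigl(\|u'_c\|^2+\|u''_c\|^2\bigr).
\end{split}
\end{equation}

For the ``if'' direction, take $x,y$ from Proposition~\ref{prop:tests}(1) and shift each column to have sum zero. These matrices arise from $u'_c=\frac1L\sum_ix_{c,i}h_i$, $u''_c=\frac1L\sum_iy_{c,i}h_i$, and $\xi_c=0$. For this $u$ the noise vanishes, and both inequalities in \eqref{eq:frame} are equalities. Proposition~\ref{prop:parabola}(1) gives $\Psi(u)=0$, and so $\OPT\ge V$ by Claim~\ref{cl:dual}.

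For the ``only if'' direction, assume that there is no such clique, and let $u$ be arbitrary. By Proposition~\ref{prop:parabola}(2) and Claim~\ref{cl:noise}, each test $g$ with rows $c,c'$ satisfies
\begin{align*}
\psi_{A_g}(s_g,\eta_g)&\le s_g^2-\tfrac12\dist(s_g,A_g)^2+288w\|\xi_c-\xi_{c'}\|^2+2T\mu\|\xi_c-\xi_{c'}\|\\
&\le s_g^2-\tfrac12\dist(s_g,A_g)^2+289w\|\xi_c-\xi_{c'}\|^2+T^2\mu^2 .
\end{align*}
Each pair of rows has $2K^2$ tests. By \eqref{eq:var} and $L\ge300wK$,
\[
\sum_g289w\|\xi_c-\xi_{c'}\|^2\le289w\cdot2K^2k\sum_c\|\xi_c\|^2\le\Lambda\sum_c\|\xi_c\|^2 .
\]
Together with \eqref{eq:frame} and Proposition~\ref{prop:tests}(2), this yields
\[
\Psi(u)\le-\frac12\sum_g\dist(s_g,A_g)^2+\Gamma T^2\mu^2\le-\frac1{162}+10^{-3}<-5\cdot10^{-3}.
\]
By Claim~\ref{cl:dual}, $\OPT<V$.
\end{proof}

It remains to simulate the offsets by elements. We allow a third symbol $*$ here, for use in Section~\ref{sec:ternary}.

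\begin{lemma}\label{lem:anchor}
Let a closed offset instance of dimension $D\ge3$ be given. Let $W_0,\dots,W_{k-1}\in\{1,-1,*\}^D$ be words that pairwise agree in fewer than $D/2$ positions and that each contain exactly $S$ stars. In time polynomial in $k$, $D$, $|\cA|$, and the norms of the offsets, one can compute a number $\Phi_0$ and $m=2D$ ternary clusterings for which the maximum score of a $k$-clustering is $\Phi_0+2\,\OPT$. If $S=0$, then these clusterings are binary, and the maximum score of a $k'$-clustering is $\Phi_0+2\,\OPT$ for every $k'\ge k$.
\end{lemma}
\begin{proof}
Each element is a string of $D$ pairs of symbols. Obtain $\overline W_c$ from $W_c$ by replacing $1$, $-1$, and $*$ with $(1,-1)$, $(-1,1)$, and $(*,*)$, respectively. Let $U$ be one more than the largest absolute entry of an offset. There are three groups of elements.
\begin{description}
\item[Group 1.] For each item $a$, add the string whose $p$-th pair is $(a[p],a[p])$.
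\item[Group 2.] For each $c\in[k]_0$, $p\in[D]$, and $\lambda\in\{\pm1\}$, add $U+\lambda o_c[p]/2$ copies of $\overline W_c$ with the $p$-th pair replaced by $(\lambda,\lambda)$. These are the \emph{$c$-adjusters}.
\item[Group 3.] Let $n_1$ be the number of elements so far. For each $c\in[k]_0$, add $H=2mkn_1$ copies of $\overline W_c$. These are the \emph{$c$-anchors}.
\end{description}
Consider an optimal $k'$-clustering, where $k'\ge k$. By Lemma~\ref{lem:move}, all $c$-anchors lie in one cluster $P_c$. Anchors of different types have affinity at most $-2$. If two of the $P_c$ coincided, then the pairs of anchors would contribute at least $4H^2$ less than in a $k$-clustering that keeps the $k$ types of anchors in separate clusters. There are at most $3kHn_1$ other ordered pairs, and their contributions to the two clusterings differ by at most $6mkHn_1=3H^2$. So the clusters $P_c$ are distinct.

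A $c$-adjuster has affinity at least $m-4\ge2$ to a $c$-anchor and at most $0$ to any other anchor. Its affinity to $P_c$ is thus at least $2H-mn_1>mn_1$, while its affinity to any other cluster is at most $mn_1$. By Lemma~\ref{lem:move}, it lies in $P_c$.

Clusterings of this form correspond to assignments $\pi\colon\cA\to[k']_0$. The elements of two items $a,a'$ have affinity $2\ip{a}{a'}$. The element of $a$ has affinity $-2S$ to each anchor. Its affinity to the adjuster for $(c,p,\lambda)$ is $-2S+2\lambda a[p]$, plus $2$ if $W_c[p]=*$. So its total affinity to the $c$-anchors and $c$-adjusters is $2\ip{a}{o_c}-\Delta$, where $\Delta=S(2H+4U(D-1))$. Let $\Phi_1$ be the fixed contribution of the pairs within Groups 2 and~3. The score is
\[
\Phi_1-2\sum_c\|o_c\|^2+2\,\val(\pi)-2\Delta\cdot|\{a\in\cA:\pi(a)<k\}| .
\]
If $k'=k$ or $S=0$, then the last term equals $-2\Delta|\cA|$ for every $\pi$. The offset instance is closed, so the maximum of $\val(\pi)$ is $\OPT$. The lemma follows with $\Phi_0=\Phi_1-2\sum_c\|o_c\|^2-2\Delta|\cA|$.
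\end{proof}

\begin{theorem}\label{thm:binary}
Given an $N$-vertex graph $G$ and integers $q\in[N]$ and $k\ge2$, one can compute an integer $\kappa$ and $m$ binary clusterings, where
\[
\log_2N\le m=O(k+q/k+\log N),
\]
in $2^{O(m)}$ time, such that the following holds for every $k'\ge k$. The graph $G$ has a $q$-clique if and only if some $k'$-clustering has total Mirkin distance at most $\kappa$ to the $m$ clusterings.
\end{theorem}
\begin{proof}
Let $K=1+\lceil(q+4)/(k-1)\rceil$. Add $(k-1)(K-1)-q$ vertices, each adjacent to all other vertices. Their number is between $4$ and $k+2$. The new graph contains a $4$-clique, and it has a clique of size $(k-1)(K-1)$ if and only if $G$ has a $q$-clique.

Apply Lemma~\ref{lem:main} with the $(1,k)$-selector of singletons and with the least $D\ge\max\{D_0,k\}$ for which $D+1$ is a power of two. Then $D=O(k+q/k+\log N)$. Let $W_0,\dots,W_{k-1}$ be rows of the Hadamard matrix of order $D+1$ without the first column. They pairwise agree in $(D-1)/2$ positions, so Lemma~\ref{lem:anchor} applies with $S=0$. A $k'$-clustering of score at least $\Phi_0+2V$ now exists if and only if $G$ has a $q$-clique. Equation~\eqref{eq:score} converts this bound into $\kappa$.
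\end{proof}

Choosing $k$, $q/k$, and $\log N$ of the same order gives the cubic lower bound.

\begin{corollary}\label{cor:binary}
Assume SH, and let $\varepsilon>0$.
\begin{enumerate}[(1)]
\item Unrestricted $2$-\CA{} cannot be solved in $2^{O(m^{3-\varepsilon})}\cdot n^{O(1)}$ time, nor in $n^{O(m^{2-\varepsilon})}$ time.
\item For each rational $\rho\in[0,1]$, $2$-\CA{} with $k=O(m^\rho)$ cannot be solved in $2^{O(m^{2+\rho-\varepsilon})}\cdot n^{O(1)}$ time.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume $\varepsilon\le1$. Take a 3-CNF formula with a large number $C$ of clauses, and let $R=\lceil C^{1/(2+\rho)}\rceil$. Split the clauses into $q=\lceil C/R\rceil=O(R^{1+\rho})$ groups of at most $R$ clauses. Create a vertex for each group and each truth assignment to its variables that satisfies the group. Join two vertices if they belong to different groups and their assignments are consistent. Add isolated vertices until there are $N=q\cdot8^R$ vertices. This graph has a $q$-clique if and only if the formula is satisfiable.

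Theorem~\ref{thm:binary} with $k=1+\lceil R^\rho\rceil$ takes $2^{O(R)}$ time and gives $m=\Theta(R)$, $n=2^{O(R)}$, and $k=O(m^\rho)$. An algorithm as in (2) would decide the formula in $2^{O(C^{1-\varepsilon/(2+\rho)})}$ time, contrary to SH. For (1), take $\rho=1$ and $k'=n$. Both running times are then $2^{O(R^{3-\varepsilon})}$.
\end{proof}

The affinity matrix of a binary instance is positive semidefinite and has rank at most $m$. Hence SH also excludes an $n^{O(r^{2-\varepsilon})}$-time algorithm for correlation clustering with a positive semidefinite matrix of rank $r$, the problem studied in~\cite{VWG17}.

\section{Hardness for Ternary Clusterings}\label{sec:ternary}
The term $k$ in Theorem~\ref{thm:binary} pays for the selector and for the words $W_c$. With a third symbol, both can be taken from a code of length $O(\log k)$. We use the greedy Gilbert--Varshamov construction.

\begin{proposition}\label{prop:code}
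For $t\ge2$ and $w\ge1800\ln t$, one can compute in $2^{O(w)}$ time $t$ words in $\mathbb F_3^w$ that pairwise agree in at most $0.35w$ positions.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, a fixed word agrees in more than $(1/3+1/60)w$ positions with at most an $e^{-w/1800}\le1/t$ fraction of all words. So we can choose $t$ words greedily.
\end{proof}

\begin{theorem}\label{thm:ternary}
Given an $N$-vertex graph $G$ and integers $q\in[N]$ and $k\ge2$, one can compute in $2^{O(m)}$ time an instance of $3$-\CA{} with this bound $k$ and with
\[
\log_2N\le m=O\bigl((1+q/k)\log k+\log N\bigr)
\]
that is a yes-instance if and only if $G$ has a $q$-clique.
\end{theorem}
\begin{proof}
Choose $K$ and extend $G$ as in the proof of Theorem~\ref{thm:binary}. Take $k$ words $Y_c$ of length $w=O(\log k)$ from Proposition~\ref{prop:code}. Following Kautz and Singleton~\cite{KS64}, let $F_c=\{(p,Y_c[p]):p\in[w]\}$. Any two of these sets share fewer than $w/2$ members, so they form a $(w,3w)$-selector.

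Apply Lemma~\ref{lem:main} with the least $D\ge\max\{D_0,3w\}$ that is divisible by three. Take $k$ words $Y'_c$ of length $D/3$ from Proposition~\ref{prop:code}, and let $W_c=Y'_c\circ(Y'_c+1)\circ(Y'_c+2)$, with the symbols renamed to $1,-1,*$. Each $W_c$ has $D/3$ stars, and any two agree in at most $0.35D$ positions. Lemma~\ref{lem:anchor} and \eqref{eq:score} complete the reduction.
\end{proof}

For unrestricted instances there is a direct construction.

\begin{theorem}\label{thm:log}
Unrestricted $3$-\CA{} is NP-hard even if $m=O(\log n)$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Cluster Deletion}: partition the vertices of a graph into cliques so that as many edges as possible lie inside the cliques. This is NP-hard on graphs of maximum degree four~\cite{KU12}. Let $G$ be such a graph with $n$ vertices. These vertices are our elements. Greedily split the edges into seven matchings $M_1,\dots,M_7$, and take $n$ words of length $w=O(\log n)$ from Proposition~\ref{prop:code}.

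For each $j\in[7]$, contract $M_j$. The resulting graph has maximum degree at most six, so we can color it properly with the nine vectors of $\mathbb F_3^2$. We also give its vertices distinct words. Each vertex $v$ of $G$ inherits a color $\chi_j(v)$ and a word $Y_j(v)$. Block $j$ of the type of $v$ has one coordinate for each $(p,z)\in[w]\times\mathbb F_3^2$, with symbol $Y_j(v)[p]+\ip{\chi_j(v)}{z}\in\mathbb F_3$.

In block $j$, two vertices matched in $M_j$ have affinity $9w$. Two vertices of different colors agree in exactly a third of the coordinates and have affinity $-3w$. This covers all edges outside $M_j$. Any other two vertices have equal colors and different words, and so affinity at most $-2.7w$. Over all seven blocks, edges have affinity exactly $-9w$ and non-edges at most $-18.9w$. Append $9w+1$ coordinates in which all elements agree. Now $m=72w+1$, edges have affinity $1$, and non-edges have affinity less than $-8$.

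If a vertex shares its cluster with a non-neighbor, then its affinity to the rest of the cluster is less than $4-8$, and isolating it raises the score. So optimal clusterings are partitions into cliques. The score of such a partition is $nm$ plus twice the number of edges inside the cliques.
\end{proof}

\begin{corollary}\label{cor:ternary}
Assume SH, and let $d\ge3$ and $\varepsilon>0$.
\begin{enumerate}[(1)]
\item For each rational $\rho\ge0$, $d$-\CA{} with $k=O(m^\rho)$ cannot be solved in $2^{O(m^{2+\rho-\varepsilon})}\cdot n^{O(1)}$ time.
\item Unrestricted $d$-\CA{} cannot be solved in $2^{2^{o(m)}}\cdot n^{O(1)}$ time.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), repeat the proof of Corollary~\ref{cor:binary} with Theorem~\ref{thm:ternary}. Now $R\le m=O(R\log R)$, and the total running time would be $2^{O(R^{2+\rho-\varepsilon/2})}$. By Theorem~\ref{thm:log}, an algorithm as in (2) would decide \textsc{3SAT} with $C$ clauses in $2^{C^{o(1)}}$ time.
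\end{proof}

\section{Matching Algorithms for the Parameter Number \boldmath$m$ of Clusterings}
Lemma~\ref{lem:move} says that an optimal clustering is determined by comparisons between $k$ linear functions of the types. We can therefore enumerate candidates with a hyperplane arrangement, as Onn and Schulman~\cite{OS01} do. The bound on the number of clusters for $d=2$ is the argument of Veldt, Wirth, and Gleich~\cite{VWG17}.

\begin{theorem}\label{thm:alg}
For each fixed $d$, $d$-\CA{} can be solved in $2^{O(\min\{km^2,\,d^m\})}\cdot n^{O(1)}$ time. For $d=2$, it can be solved in $2^{O(\min\{k,m\}\cdot m^2)}\cdot n^{O(1)}$ time.
\end{theorem}
\begin{proof}
Let $t\le d^m$ be the number of types that occur. By Lemma~\ref{lem:move}, it suffices to partition the types, and we may assume $k\le t$. The score is a sum over the clusters. So dynamic programming over the subsets of types and the number of clusters takes $3^t\cdot(nm)^{O(1)}$ time.

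For the bound in terms of $k$, introduce real variables $u_{c,i,\sigma}$ for $c\in[k]$, $i\in[m]$, and $\sigma\in\Sigma$. For a type $a$, let $u_c(a)=\sum_iu_{c,i,a[i]}$. Consider the at most $t^3$ hyperplanes $u_c(a)=u_{c'}(a)$ in $\R^{kdm}$, where $c\ne c'$ and $a$ occurs in the input. Each open cell of their arrangement defines a clustering, which sends $a$ to the index $c$ that maximizes $u_c(a)$.

Let $P_1,\dots,P_k$ be optimal, and set $u_{c,i,\sigma}=2|\{a\in P_c:a[i]=\sigma\}|-|P_c|$. Then $u_c(a)=\aff(a,P_c)$. By Lemma~\ref{lem:move}, each type has its own cluster as the unique maximizer. This remains true after a small perturbation of $u$, so some open cell defines the optimal clustering.

There are at most $(t^3+1)^{kdm}=2^{O(km^2)}$ open cells. We list their sign vectors by inserting the hyperplanes one at a time and testing each extension by linear programming. We then evaluate the corresponding clusterings. This takes $2^{O(km^2)}\cdot n^{O(1)}$ time.

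Finally, let $d=2$, and take an optimal $k$-clustering with as few nonempty clusters as possible. Merging two clusters with sums $z,z'\in\R^m$ changes the score by $2\ip{z}{z'}$. So the cluster sums have pairwise negative inner products. There are at most $m+1$ such vectors in $\R^m$, and we may replace $k$ by $\min\{k,m+1\}$.
\end{proof}

\section{Conclusion}
Under SH, the exponent for aggregating $m$ binary clusterings is cubic in $m$, and a third cluster per input makes it exponential. Our lower bounds leave room for savings of a factor $m^{o(1)}$ in the exponent. Can the announced subexponential algorithms for \textsc{3SAT} be used to solve unrestricted $2$-\CA{} in $2^{o(m^3)}\cdot n^{O(1)}$ time?

We have treated $d$ as a constant. The proof of Theorem~\ref{thm:alg} gives the exponent $O(km^2\cdot d\log d)$, and we do not know whether this dependence on $d$ is necessary. Finally, our reduction relies on the score being quadratic in the cluster sums. It is open whether other distances between clusterings, such as the variation of information, lead to the same exponents.

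\end{document}
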